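# Cursed Sequential Equilibrium with Frequent Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether cursedness wears off, in the χ-cursed sequential equilibrium (CSE) of Fong, Lin and Palfrey, when a game is divided into many short stages. For fixed $\chi<1$, in every finite multi-stage game with observed actions, a history of true probability $P$ has perceived probability at least $P^{1/(1-\chi)}$. Along gradual histories, such as continued waiting against slowly moving cutoffs, this bound is attained in the limit, although beliefs about types become Bayesian as long as $P$ stays away from zero. We use this to find the limit of all symmetric CSE in two stopping games with i.i.d. types, as the clock and the type grid are refined. In a Dutch auction with interdependent values, the winner's curse disappears for every fixed $\chi<1$, while revenue rises with $\chi$ toward the entire surplus. With private values, risk-neutral bidders bid as if they had constant relative risk aversion $\chi$. In a war of attrition over a public good, waiting times are multiplied by $1/(1-\chi)$.

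## 1 Introduction

Eyster and Rabin (2005) introduced cursed equilibrium (CE) to explain the winner's curse, and Fong, Lin and Palfrey (2023, henceforth FLP) extended it to multi-stage games. In their $\chi$-CSE, a player puts weight $\chi$, at each stage, on the mistaken view that the others' current actions are unrelated to their types. As a result, each stage moves her beliefs only a fraction $1-\chi$ of the way to the Bayesian posterior.

Since the mistake is made stage by stage, the number of stages matters. In FLP's dirty faces game, a player sees the same evidence repeatedly and her error shrinks like $\chi^t$. This suggests a question. In a clock auction or a war of attrition, the division of time into stages is largely arbitrary. Does a partially cursed player become rational as the stages get short?

We find that her beliefs about types become correct, but her forecasts of play do not. Suppose an opponent uses a falling cutoff and stops with a small true probability $h$ at each stage. Let $z$ be the weight the player still gives to types that should already have stopped. She expects these types to stop now, so her perceived hazard rate is about $z+h$. When nobody stops, she retains a fraction $\chi$ of this weight. In a steady state $z=\chi(z+h)$, and so

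$$z+h=\frac{h}{1-\chi}.$$

The error $z$ vanishes with $h$, but it is always comparable to the hazard rate, and the hazard rate is what governs a stopping decision.

Section 2 sets out the model, and Section 3 makes this argument exact. Write $\beta=1/(1-\chi)$ for $\chi<1$. Proposition 1 shows that a history of true probability $P$ has perceived probability at least $P^\beta$, in any finite game with any number of stages. It also gives a bound, independent of the horizon, on how far a CSE can be from Bayesian Nash equilibrium. Proposition 2 shows that along gradual histories the perceived probability is approximately $P^\beta$ and beliefs are approximately Bayesian. Both results allow correlated types and mixed strategies.

Section 4 turns to equilibrium in two symmetric games with independent types, where we refine the clock and the type grid together, at arbitrary relative speeds. Section 4.1 treats the Dutch auction with interdependent values. For fixed $\chi<1$, all symmetric CSE converge to a single explicit bid function (Proposition 3). The winner's expected profit in this limit is positive, for any number of bidders, but it falls to zero as $\chi$ approaches one. The winner's curse returns if $1-\chi$ is small relative to the reciprocal of the number of stages (Proposition 4). Section 4.2 treats a war of attrition in which someone must volunteer to supply a public good. Here the same misperception causes delay: limiting waiting times are exactly $\beta$ times the Bayesian ones (Proposition 5).

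The closest work on auctions is by Cohen and Li (2023). They define a clock cursed equilibrium, in which bidders condition on the information at hand, and show that it lowers Dutch bids relative to first-price bids. In our limit, correct inference from the clock is derived from CSE, and it comes with an inflated hazard rate that matters even under private values. The updating rule in CSE is the conservative rule of Epstein (2006), whose long-run accuracy is studied by Epstein, Noor and Sandroni (2010). Azrieli and Das (2026) show that sequential persuasion can exploit such a rule, and that there are limits to this however long the sequence. Proposition 1 is a limit of a related kind, on forecasts.

Several ingredients of the limit are familiar. The map $P\mapsto P^\beta$ is the proportional hazards transform (Wang, 1995). Bidding under constant relative risk aversion goes back to Cox, Roberson and Smith (1982), and Goeree, Holt and Palfrey (2002) discuss its equivalence with power probability weighting. Cox, Smith and Walker (1983) consider faulty updating as a reason why Dutch and first-price auctions differ. Descending prices also raise revenue under ambiguity aversion (Bose and Daripa, 2009; Auster and Kellner, 2022). To our knowledge, the frequent-move limit of CSE has not been studied before.

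## 2 The Model

### 2.1 Cursed Sequential Equilibrium

We use FLP's framework. Finitely many players have finite type sets and a full-support common prior. In each of $T$ stages they simultaneously choose from finite, type-independent action sets, and the actions are then observed. An assessment consists of behavioral strategies $\sigma$ and beliefs $\mu$.

Fix a player $i$, her type $\theta_i$, and a public history $h^t=(a^1,\dots,a^t)$. Write $y$ for the profile of the other players' types and $\pi(y)$ for its prior probability given $\theta_i$. For $s\le t$, let

$$\mu_s(y)=\mu_i(y\mid h^s,\theta_i),\qquad r_s(y)=\sigma_{-i}(a^s_{-i}\mid h^{s-1},y),\qquad q_s=\sum_y\mu_{s-1}(y)r_s(y),$$

with $\mu_0=\pi$. A $\chi$-cursed player thinks that profile $y$ plays $a^s_{-i}$ with probability $\chi q_s+(1-\chi)r_s(y)$. She applies Bayes' rule to this perception, so whenever $q_s>0$,

$$\mu_s(y)=\mu_{s-1}(y)\Big[\chi+(1-\chi)\frac{r_s(y)}{q_s}\Big].\tag{1}$$

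An assessment is *$\chi$-consistent* if it is a limit of totally mixed assessments obeying (1). It is a *$\chi$-CSE* if, in addition, each type's continuation strategy at each history maximizes her expected payoff under her beliefs and her perception of the others' current and future play.

### 2.2 True and Perceived Probabilities

Leaving out the player's own moves, define

$$R_t(y)=\prod_{s\le t}r_s(y),\qquad P_t=\sum_y\pi(y)R_t(y),\qquad Q_t=\prod_{s\le t}q_s.$$

Thus $P_t$ is the true probability of the history and $Q_t$ is its perceived probability. The perceived joint probability of $y$ and the history is $m_t(y)=Q_t\mu_t(y)$. In a $\chi$-consistent assessment,

$$m_t(y)=\pi(y)\prod_{s\le t}\big[\chi q_s+(1-\chi)r_s(y)\big].\tag{2}$$

This follows from (1). It also holds if some $q_s=0$, since $r_s$ then vanishes on the support of $\mu_{s-1}$.

## 3 General Properties of Cursed Forecasts

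In this section $\chi\in[0,1)$, $\beta=1/(1-\chi)$, and the assessment is $\chi$-consistent. Note that $\chi\beta=\beta-1$. The first result says that forecast errors cannot compound without limit.

**Proposition 1.** *For every history and every $y$,*

$$Q_t\ge P_t^\beta,\qquad m_t(y)\ge\pi(y)\,Q_t^{\chi}R_t(y)^{1-\chi},\qquad m_t(y)\ge\pi(y)^\beta R_t(y).$$

*Proof.* See Appendix A.

The last inequality limits what cursedness can cost a player.

**Corollary 1.** *Suppose player $i$'s payoffs lie in an interval of length $\bar u$. In any $\chi$-CSE, type $\theta_i$ can raise her true expected payoff by at most*

$$2\bar u\Big(1-\sum_y\pi(y)^\beta\Big)\le 2\bar u\,\frac{\chi}{1-\chi}\sum_y\pi(y)\log\frac1{\pi(y)}$$

*by changing her strategy, whatever the number of stages.*

*Proof.* See Appendix A.

We next identify histories on which the bound $Q_t\ge P_t^\beta$ is tight. Let $B_s=\{y:R_s(y)=1\}$ be the set of profiles that follow the history for sure through stage $s$. Then $B_0$ contains every profile. Put $L_s=\pi(B_s)$.

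**Definition 1.** The history $h^t$ is *$\eta$-gradual* if, for every $s\le t$ with $B_s\ne B_{s-1}$,

$$L_{s-1}-L_s\le\eta\qquad\text{and}\qquad\pi\{y\notin B_s:r_s(y)>0\}\le\eta.$$

The first condition says that few profiles are ruled out at once. The second says that whenever new profiles are ruled out, almost all the earlier ones are ruled out again. Continued waiting against cutoff strategies has this form if the cutoffs move slowly and no single type has much mass.

**Proposition 2.** *If $h^t$ is $\eta$-gradual, then $L_t\le P_t\le L_t+\eta$ and*

$$P_t^\beta\le Q_t\le L_t^\beta+2\beta^2\eta\le P_t^\beta+2\beta^2\eta.$$

*Moreover, $m_t(y)\ge L_t^{\beta-1}\pi(y)$ for $y\in B_t$. If $P_t>0$, the total variation distance between $\mu_t$ and the Bayesian posterior is at most $\beta\eta/P_t^\beta$.*

*Proof.* See Appendix A.

None of these bounds involves $t$. As $\eta\to0$, an observer who elicited the player's beliefs about types along a history of non-negligible probability would find no bias. Yet her forecast of that history approaches the lowest value that Proposition 1 allows.

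## 4 Applications

Both applications are sequences of finite games indexed by $k$. In game $k$, each of $n\ge2$ players draws a type independently from a distribution $F_k$ with finite support $X_k$ in a fixed compact interval. We assume that $F_k\to F$ uniformly, where $F$ is a continuous distribution function that is strictly increasing on that interval.

At each stage $t=1,\dots,T_k$, each player stops or waits, and the game ends at the first stage at which someone stops. A CSE is *symmetric* if all players use the same strategy. We write $a_t(x)$ for the probability that type $x$ waits at stage $t$. Mixing is allowed, and we do not assume cutoff strategies.

**Lemma 1.** *Each game in this section has a symmetric $\chi$-CSE for every $\chi\in[0,1]$.*

*Proof.* See Appendix B.

### 4.1 The Dutch Auction

Types are signals in $[0,1]$, and $X_k\subset(0,1]$. A risk-neutral bidder with signal $x$ values the good at $v(x,y)\ge0$. The function $v$ is continuous, and it is symmetric and nondecreasing in the rivals' signals $y$. It has a continuous derivative $v_x\ge\kappa>0$ in the bidder's own signal. Private values, $v=x$, and the average of all signals are two examples.

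The clock shows prices $p_1>\dots>p_{T_k}=0$, where $p_1>\max v$. The largest tick $\Delta_k=\max_t(p_{t-1}-p_t)$ tends to zero. The first bidder to stop buys at the current price, and ties are broken uniformly. Type $x$ *bids* $p_t$ if $a_s(x)>0$ for all $s<t$ and $a_t(x)<1$. We say that bids *converge uniformly to $b$* on a set if the largest distance between $b(x)$ and a bid of type $x$, over types in that set, tends to zero.

Let $Y$ consist of $n-1$ independent draws from $F$. Write $\bar Y$ for its largest coordinate and $G=F^{n-1}$ for the distribution of $\bar Y$. For $x>0$, define

$$w(x)=E[v(x,Y)\mid\bar Y\le x],\qquad\psi(x)=E[v_x(x,Y)\mid\bar Y\le x].$$

Thus $w(x)$ is the correct expected value of the good to a bidder who wins with the highest signal $x$.

**Proposition 3.** *Fix $\chi\in[0,1)$ and choose any symmetric $\chi$-CSE of each auction. For every $\varepsilon>0$, bids converge uniformly on $[\varepsilon,1]$ to*

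$$b_\chi(x)=w(x)-\int_0^x\psi(s)\left(\frac{G(s)}{G(x)}\right)^{1/(1-\chi)}ds.\tag{3}$$

*The good goes to a bidder with the highest signal with probability tending to one, and expected revenue converges to $\int b_\chi\,dF^n$.*

*Proof.* See Appendix B.

The main work in the proof is to show that equilibrium play is gradual. If a sizable interval of types stopped at the same price, the highest of them would gain by stopping one tick earlier. This requires that winning earlier is no worse news about the value, which holds because cursed updating keeps the rivals' signals affiliated. Proposition 2 then shows that a bidder who imitates signal $s$ values the good correctly but expects to win with probability $G(s)^\beta$.

At $\chi=0$, (3) is the first-price equilibrium of Milgrom and Weber (1982). The effects of cursedness can be read off the formula.

**Corollary 2.** *For $\chi\in[0,1)$ and $x>0$:*

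1. *There is no winner's curse in the limit: $b_\chi(x)<w(x)$.*
2. *The bid $b_\chi(x)$ is strictly increasing in $\chi$ and tends to $w(x)$ as $\chi\to1$. Limiting revenue therefore rises to the entire surplus from the sale.*
3. *If $v(x,y)=x$, then $b_\chi$ is the symmetric equilibrium of the first-price auction among Bayesian bidders whose utility for a gain $g$ is $g^{1-\chi}$.*

*Proof.* The integral in (3) is positive and decreases strictly to zero as $\beta\to\infty$. This gives parts 1 and 2. For part 3, maximizing $G(s)(x-b(s))^{1-\chi}$ over $s$ is equivalent to maximizing $G(s)^\beta(x-b(s))$. This is the risk-neutral problem with $G$ replaced by $G^\beta$, and its symmetric solution is (3) with $w(x)=x$ and $\psi=1$. ∎

With private values, cursedness has no effect in the sealed-bid auction (Eyster and Rabin, 2005, Proposition 2). For $0<\chi<1$, the Dutch auction therefore earns strictly more in the limit. With common values the ranking can go the other way.

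**Example 1.** Let signals be uniform and let $v$ be their average. Then $w(x)-b_\chi(x)=x/[n(\beta(n-1)+1)]$.

For comparison, the $\chi$-CE of the first-price auction is the Bayesian equilibrium for the values $(1-\chi)v+\chi E[v\mid x]$. By revenue equivalence, its revenue is the expectation of $[(1-\chi)(n+2)s+\chi(2s+n-1)]/2n$ at the second-highest signal $s$. The bidders' total expected profits are as follows.

| Bayesian, either format | First-price, $\chi$-CE | Dutch, limit of $\chi$-CSE |
|---|---|---|
| $\dfrac1{n(n+1)}$ | $\dfrac{2-\chi(n-1)}{2n(n+1)}$ | $\dfrac{1-\chi}{(n+1)(n-\chi)}$ |

Sealed-bid profits are negative once $\chi>2/(n-1)$, while Dutch profits are always positive. For $n\ge3$ and $0<\chi<1$, the Dutch auction has the lower expected price.

One may object that a player should learn less from a shorter stage, so that $\chi$ should approach one as the tick shrinks. The next result shows how fast this must happen for the winner's curse to return.

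**Proposition 4.** *Let $\chi_k\to1$, choose any symmetric $\chi_k$-CSE of auction $k$, and let $\varepsilon>0$.*

1. *If $(1-\chi_k)/\Delta_k\to\infty$, bids converge uniformly on $[\varepsilon,1]$ to $w(x)$.*
2. *If $(1-\chi_k)T_k\to0$, bids converge uniformly on $[0,1-\varepsilon]$ to $E[v(x,Y)]$.*

*Proof.* See Appendix B.

In the second case, which includes $\chi_k=1$, bidders pay the full unconditional value. If $v$ is strictly increasing in $y$, winners with interior signals then lose money on average. On an evenly spaced clock $T_k$ has order $1/\Delta_k$, so the two cases are separated by the regime in which $1-\chi_k$ is of the order of one tick.

### 4.2 Waiting for a Volunteer

Our second application is the war of attrition of Bliss and Nalebuff (1984). A public good is worth 1 to everyone, and a player's type is her cost of supplying it, which lies in $[\underline x,\bar x]\subset(0,1)$. Stage $t$ occurs at time $(t-1)\Delta_k$, where $\Delta_k\to0$ and $T_k\Delta_k\to\infty$. The discount factor per stage is $\delta=\exp(-\Delta_k)$.

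To stop is to volunteer. When someone volunteers, everyone receives the good and each volunteer pays her cost. If nobody ever does, all payoffs are zero. Put $S(x)=(1-F(x))^{n-1}$. In the symmetric Bayesian equilibrium of the continuous-time game, type $x$ waits until time

$$\ell(x)=\int_{\underline x}^x\frac{s}{1-s}\,d\big(-\log S(s)\big).$$

**Proposition 5.** *Fix $\chi\in[0,1)$ and choose any symmetric $\chi$-CSE of each game. The times at which type $x$ volunteers with positive probability, if nobody has done so earlier, converge to $\ell(x)/(1-\chi)$. The convergence is uniform on compact subsets of $[\underline x,\bar x)$.*

*Proof.* See Appendix B.

Each player overestimates the chance that someone else is about to step forward, and so she waits too long. Values are private, so strategic-form CE predicts no effect of cursedness here.

## 5 Concluding Remarks

In the two games studied here, frequent moves turn a fixed degree of cursedness $\chi<1$ into a proportional overestimate of hazard rates. The table collects the limits of symmetric CSE for $0<\chi<1$.

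| Game | Comparison with Bayesian play | Limit |
|---|---|---|
| Dutch auction, private values | Higher bids | Risk aversion with coefficient $\chi$ |
| Dutch auction, interdependent values | Higher bids | Positive profits, vanishing as $\chi\to1$ |
| Waiting for a volunteer | Longer delay | Times multiplied by $1/(1-\chi)$ |

The existing evidence is mixed. Levin, Peck and Ivanov (2016) find that an active Dutch clock helps subjects correct for the winner's curse, in line with Example 1. With private values, Cox, Roberson and Smith (1982) find lower prices in Dutch than in first-price auctions, contrary to our prediction, while Katok and Kwasnica (2008) find higher prices when the clock runs slowly. Proposition 2 suggests a more direct test. In the same stopping game, subjects should report accurate beliefs about types and inflated probabilities that a rival stops next.

Our equilibrium results require independent types, symmetric play and vanishing atoms in the type distribution. Proposition 2 allows correlation and asymmetry, but we have not proved that equilibrium play is gradual in those cases. We also leave open the Dutch auction in the borderline regime where $(1-\chi_k)/\Delta_k$ has a positive finite limit.

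## References

Auster, S. and C. Kellner (2022): "Robust Bidding and Revenue in Descending Price Auctions," *Journal of Economic Theory*, 199.

Azrieli, Y. and R. Das (2026): "Sequential Non-Bayesian Persuasion," arXiv:2508.09464.

Bliss, C. and B. Nalebuff (1984): "Dragon-Slaying and Ballroom Dancing: The Private Supply of a Public Good," *Journal of Public Economics*, 25, 1–12.

Bose, S. and A. Daripa (2009): "A Dynamic Mechanism and Surplus Extraction under Ambiguity," *Journal of Economic Theory*, 144, 2084–2114.

Cohen, S. and S. Li (2023): "Sequential Cursed Equilibrium," arXiv:2212.06025.

Cox, J., B. Roberson and V. Smith (1982): "Theory and Behavior of Single Object Auctions," *Research in Experimental Economics*, 2, 1–43.

Cox, J., V. Smith and J. Walker (1983): "A Test that Discriminates between Two Models of the Dutch-First Auction Non-Isomorphism," *Journal of Economic Behavior and Organization*, 4, 205–219.

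Epstein, L. (2006): "An Axiomatic Model of Non-Bayesian Updating," *Review of Economic Studies*, 73, 413–436.

Epstein, L., J. Noor and A. Sandroni (2010): "Non-Bayesian Learning," *B.E. Journal of Theoretical Economics*, 10.

Eyster, E. and M. Rabin (2005): "Cursed Equilibrium," *Econometrica*, 73, 1623–1672.

Fong, M.-J., P.-H. Lin and T. Palfrey (2023): "Cursed Sequential Equilibrium," arXiv:2301.11971, version of April 11, 2023.

Goeree, J., C. Holt and T. Palfrey (2002): "Quantal Response Equilibrium and Overbidding in Private-Value Auctions," *Journal of Economic Theory*, 104, 247–272.

Holley, R. (1974): "Remarks on the FKG Inequalities," *Communications in Mathematical Physics*, 36, 227–231.

Karlin, S. and Y. Rinott (1980): "Classes of Orderings of Measures and Related Correlation Inequalities, I," *Journal of Multivariate Analysis*, 10, 467–498.

Katok, E. and A. Kwasnica (2008): "Time Is Money: The Effect of Clock Speed on Seller's Revenue in Dutch Auctions," *Experimental Economics*, 11, 344–357.

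Levin, D., J. Peck and A. Ivanov (2016): "Separating Bayesian Updating from Non-Probabilistic Reasoning: An Experimental Investigation," *American Economic Journal: Microeconomics*, 8, 39–60.

Milgrom, P. and R. Weber (1982): "A Theory of Auctions and Competitive Bidding," *Econometrica*, 50, 1089–1122.

Wang, S. (1995): "Insurance Pricing and Increased Limits Ratemaking by Proportional Hazards Transforms," *Insurance: Mathematics and Economics*, 17, 43–54.

## Appendix A: Omitted Proofs of Section 3

### Proof of Proposition 1

By (2), $m_t\ge(1-\chi)^t\pi R_t$. So if $Q_t=0$, then $R_t\equiv0$ and all three claims hold.

Suppose $Q_t>0$. Applying $\chi q+(1-\chi)r\ge q^\chi r^{1-\chi}$ to each factor of (2) gives the second inequality. Summing it over $y$ yields

$$Q_t^{1-\chi}\ge\sum_y\pi(y)R_t(y)^{1-\chi}.$$

The right side is at least $P_t$, which gives the first inequality. It is also at least any one of its terms, so $Q_t^\chi\ge\pi(y)^{\beta-1}R_t(y)^\chi$. Substituting this into the second inequality gives the third. ∎

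### Proof of Corollary 1

Fix any strategy of type $\theta_i$. For a terminal history $h$, let $\rho(h)$ be the product of her own action probabilities along $h$. The true probability of $(y,h)$ is $\pi(y)R_T(y)\rho(h)$, and the perceived probability is $m_T(y)\rho(h)$.

Both are at least $\pi(y)^\beta R_T(y)\rho(h)$, and these lower bounds sum to $Z=\sum_y\pi(y)^\beta$. Her true and perceived expected payoffs therefore differ by at most $\bar u(1-Z)$. Her equilibrium strategy maximizes the perceived payoff, so the true gain from deviating is at most $2\bar u(1-Z)$. The last bound follows from $1-\pi^{\beta-1}\le(\beta-1)\log(1/\pi)$. ∎

### Proof of Proposition 2

If $B_s$ never changes, then $L_t=P_t=1$. Otherwise, the second condition of Definition 1 at the last change gives $\pi\{y\notin B_t:R_t(y)>0\}\le\eta$. In both cases $L_t\le P_t\le L_t+\eta$. Proposition 1 gives $Q_t\ge P_t^\beta$ and, on $B_t$, $m_t\ge\pi Q_t^\chi\ge\pi L_t^{\beta-1}$.

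**Step 1.** Let $z_s=\sum_{y\notin B_s}m_s(y)$, so that $z_0=0$. By (2), $m_s\le m_{s-1}\le\pi$. If $B_s=B_{s-1}$, then $z_s\le z_{s-1}$. Otherwise Definition 1 gives

$$z_s=\chi q_s\sum_{y\notin B_s}m_{s-1}(y)+(1-\chi)\sum_{y\notin B_s}m_{s-1}(y)r_s(y)\le\chi(z_{s-1}+\eta)+(1-\chi)\eta.$$

By induction, $z_s\le\beta\eta$ for all $s$. Since $r_s=1$ on $B_s$, we also have

$$Q_{s-1}-Q_s=\sum_ym_{s-1}(y)(1-r_s(y))\le z_{s-1}+\eta\le d,\qquad\text{where }d=(\beta+1)\eta.$$

**Step 2.** For the upper bound on $Q_t$ we may assume $Q_t>0$. By Step 1,

$$\sum_{s\le t}(1-q_s)=\sum_{s\le t}\frac{Q_{s-1}-Q_s}{Q_{s-1}}\ge\int_{Q_t}^1\frac{du}{u+d}\ge-\log(Q_t+d).$$

On $B_t$, (2) reads $m_t=\lambda\pi$, where $\lambda=\prod_s(1-\chi(1-q_s))\le(Q_t+d)^\chi$. The weighted arithmetic–geometric mean inequality now gives

$$Q_t=\lambda L_t+z_t\le\chi(Q_t+d)+(1-\chi)L_t^\beta+\beta\eta.$$

Hence $Q_t\le L_t^\beta+\beta(\chi d+\beta\eta)\le L_t^\beta+2\beta^2\eta$, because $\chi(\beta+1)\le\beta$.

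**Step 3.** Both $\mu_t$ and the Bayesian posterior are proportional to $\pi$ on $B_t$. Their masses outside $B_t$ are at most $\beta\eta/Q_t$ and $\eta/P_t$, respectively. Both numbers are at most $\beta\eta/P_t^\beta$, which bounds the total variation distance. ∎

## Appendix B: Omitted Proofs of Section 4

The notation of Section 2 now refers to the history in which everyone waits. Thus $r_t(y)=\prod_ja_t(y_j)$, and $\pi$ is the product of $n-1$ copies of $F_k$. While $Q_t>0$, beliefs are the same for all players and types.

Put $\Lambda_t=\prod_{s\le t}(\chi+(1-\chi)/q_s)$. By (1), while $Q_t>0$,

$$\Lambda_t\ge1,\qquad\mu_t\le\Lambda_t\pi,\qquad\mu_t=\Lambda_t\pi\text{ on }B_t.\tag{4}$$

Let $\alpha_k$ be $n-1$ times the largest atom of $F_k$. Both $\alpha_k$ and the largest gap between adjacent types tend to zero.

### Proof of Lemma 1

We adapt FLP's existence argument to symmetric profiles. Restrict each $a_t(x)$ to $[\epsilon,1-\epsilon]$. Beliefs are then continuous in $a$. So are the perceived payoffs, at each $(x,t)$, from stopping and from waiting and then following $a$. Kakutani's theorem gives a symmetric profile whose choice at each $(x,t)$ is optimal subject to the restriction.

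Each player's beliefs are Bayesian posteriors under her perception of the others. Backward induction therefore shows that her strategy is optimal among all restricted continuation strategies. Take a convergent subsequence of these assessments as $\epsilon\to0$. The limit is symmetric and $\chi$-consistent. It is sequentially rational because continuation payoffs are continuous in the assessment. ∎

### B.1 The Dutch Auction

The preliminary lemmas hold for every $\chi\in[0,1]$. Fix a symmetric CSE and write $\bar y=\max_jy_j$.

Let $t^*$ be the first stage with $Q_t=0$. It exists, since if $Q_{T-1}>0$, every type strictly prefers to buy at price zero. We have $P_{t^*}=0$, by Proposition 1 if $\chi<1$ and because $\mu_t=\pi$ if $\chi=1$. So every type stops by stage $t^*$.

A bidder who stops at stage $t\le t^*$ against $y$ truly wins with conditional probability

$$\tau_t(y)=\int_0^1\prod_j\big[u+(1-u)a_t(y_j)\big]\,du.$$

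This is the expectation of $1/(1+K)$, where $K$ is the number of rivals who stop. Hence $\max\{r_t,1/n\}\le\tau_t\le(1+r_t)/2$. Let $\bar\tau_t=\sum_y\mu_{t-1}(y)\tau_t(y)$. If she plans to stop at $t$, her perceived probability of facing $y$ and winning is

$$\omega_t(y)=m_{t-1}(y)\big[\chi\bar\tau_t+(1-\chi)\tau_t(y)\big].$$

It satisfies $m_t\le\omega_t\le m_{t-1}$ and has total mass $W_t=Q_{t-1}\bar\tau_t>0$. Define

$$A_t(x)=\frac1{W_t}\sum_y\omega_t(y)v(x,y),\qquad M_t(x)=A_t(x)-p_t,\qquad U(x,t)=W_tM_t(x).$$

Any plan to wait past $t^*$ has perceived payoff zero. We denote such a plan by $t^*+1$ and set $\omega_{t^*+1}=0$.

At stage $t\le t^*$, the continuation payoff from stopping at $s\ge t$ is $U(x,s)/Q_{t-1}$. Sequential rationality therefore has three consequences:

- If $a_t(x)<1$, then $U(x,t)\ge U(x,s)$ for all $s>t$.
- If all these inequalities hold strictly, then $a_t(x)=0$.
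- If $x$ bids $p_t$, then $t$ maximizes $U(x,\cdot)$. In particular $M_t(x)\ge0$, and $t\ge2$ because $M_1<0$.

**Lemma 2.** *If $t\le t^*$ and $a_t(x)<1$, then $a_t(x')=0$ for all $x'>x$.*

*Proof.* Let $s>t$. Then $\omega_t\ge\omega_s$. Equality would make $s$ strictly better than $t$ for $x$, since the price is lower, so $\omega_t\neq\omega_s$. Hence $U(\cdot,t)-U(\cdot,s)$ is strictly increasing. It is nonnegative at $x$, so it is positive at $x'$. ∎

**Lemma 3.** *For $2\le t\le t^*$, $A_{t-1}(x)\ge A_t(x)$. If $M_t(x)\ge0$ and $U(x,t)\ge U(x,t-1)$, then*

$$(1-q_t)M_t(x)\le2\Delta_k.\tag{5}$$

*Proof.* We use Holley's inequality (Holley, 1974; Karlin and Rinott, 1980). It states that if two distributions on a finite product of chains satisfy $\nu(y\vee y')\nu'(y\wedge y')\ge\nu(y)\nu'(y')$ for all $y,y'$, then every nondecreasing function has weakly higher mean under $\nu$ than under $\nu'$.

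By Lemma 2, each $a_s$ is nonincreasing. Thus $r_s(y\vee y')r_s(y\wedge y')=r_s(y)r_s(y')$, and $r_s(y\wedge y')$ is the largest of the four numbers. It follows that $r_s(y\vee y')+r_s(y\wedge y')\ge r_s(y)+r_s(y')$. Each factor in (2) is therefore log-supermodular, and so is $\mu_s$ for $s<t^*$.

Next,

$$\tau_s(y\vee y')\,r_s(y\wedge y')\ge\tau_s(y)\,r_s(y').$$

To see this, compare the integrands one coordinate at a time. The factors are equal if $y_j\ge y'_j$. Otherwise the left factor exceeds the right by $u[a_s(y_j)-a_s(y'_j)]\ge0$.

Write $\mu=\mu_{t-2}$. Holley's inequality shows that $\mu\tau_{t-1}/\bar\tau_{t-1}$ stochastically dominates $\mu r_{t-1}/q_{t-1}$. Mixing each with $\mu$, with weight $\chi$ on $\mu$, shows that $\omega_{t-1}/W_{t-1}$ dominates $\mu_{t-1}$. In turn, $\omega_t/W_t$ is $\mu_{t-1}$ reweighted by a nonincreasing function, so Holley's inequality shows that $\mu_{t-1}$ dominates it. This proves $A_{t-1}\ge A_t$.

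Under the further hypotheses, $W_tM_t(x)\ge W_{t-1}(M_t(x)-\Delta_k)$. Also $W_t/W_{t-1}\le W_t/Q_{t-1}=\bar\tau_t\le(1+q_t)/2$. These two facts give (5). ∎

Let $c_t$ be the lowest type with $a_s(x)<1$ for some $s\le t$, or $\infty$ if there is none. Then $B_t=\{\bar y<c_t\}$. By Lemma 2, if $x$ bids $p_t$, then $c_t\le x\le c_{t-1}$, and so

$$B_t\subseteq\{\bar y<x\}\subseteq B_{t-1}.\tag{6}$$

**Lemma 4.** *There are numbers $\eta_k\to0$, independent of the equilibrium, such that the waiting history through stage $t^*$ is $\eta_k$-gradual.*

*Proof.* Suppose $B_t\ne B_{t-1}$. Let $x=c_t$, and let $x'\ge x$ be the highest type below $c_{t-1}$. Both bid $p_t$. By Lemma 2, $r_t=0$ on $\{\bar y>x\}$. The second condition of Definition 1 therefore holds with bound $\alpha_k$.

Let $g=\pi\{x<\bar y\le x'\}$, so that $L_{t-1}-L_t\le g+\alpha_k$. These profiles lie in $B_{t-1}$ and have $r_t=0$, so (4) gives $1-q_t\ge g$. Since $M_t(x)\ge0$, we have $M_t(x')\ge\kappa(x'-x)$. Applying (5) to $x'$ gives

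$$\kappa(x'-x)\,g\le2\Delta_k.$$

Hence either $g\le2\sqrt{\Delta_k}/\kappa$ or $x'-x\le\sqrt{\Delta_k}$. In the second case $g$ is at most the largest increase of $F_k^{n-1}$ over an interval of length $\sqrt{\Delta_k}$. This tends to zero because $F_k\to F$ uniformly and $F$ is continuous. ∎

### Proof of Proposition 3

All error terms below are uniform over types and their bids.

**Step 1.** Suppose $x$ bids $p_t$. Define the measure

$$\nu_x(y)=\pi\{\bar y<x\}^{\beta-1}\,\pi(y)\,\mathbf 1\{\bar y<x\}.$$

By Proposition 2, Lemma 4 and (6), both $\omega_t$ and $\nu_x$ are pointwise at least $L_t^{\beta-1}\pi\mathbf 1_{B_t}$, which has mass $L_t^\beta$. Both have mass at most $L_{t-1}^\beta+2\beta^2\eta_k\le L_t^\beta+3\beta^2\eta_k$. Hence $\sum_y|\omega_t(y)-\nu_x(y)|\le6\beta^2\eta_k$.

Since $F_k\to F$ and $F$ has no atoms, it follows that for each continuous function $\varphi$,

$$\sum_y\omega_t(y)\varphi(x,y)=G(x)^\beta\,E[\varphi(x,Y)\mid\bar Y\le x]+o(1).\tag{7}$$

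In particular, the equilibrium perceived payoff $V_k(x)=\max_sU(x,s)$ satisfies

$$V_k(x)=G(x)^\beta\,(w(x)-p_t)+o(1).\tag{8}$$

**Step 2.** Let adjacent types $x<x'$ bid $p_t$ and $p_{t'}$. Neither gains by imitating the other, so

$$\sum_y\omega_t(y)[v(x',y)-v(x,y)]\le V_k(x')-V_k(x)\le\sum_y\omega_{t'}(y)[v(x',y)-v(x,y)].$$

By (7) and the uniform continuity of $v_x$, both bounds equal $(x'-x)[G(x)^\beta\psi(x)+o(1)]$. By (8), the payoff of the lowest type tends to zero. Summing over adjacent types gives

$$V_k(x)=\int_0^xG(s)^\beta\psi(s)\,ds+o(1).$$

Comparing this with (8) and dividing by $G(x)^\beta\ge G(\varepsilon)^\beta$ proves uniform convergence to (3).

**Step 3.** By Lemma 2, a higher signal never stops later than a lower one. The probability that a bidder's rivals first stop at any given stage is $P_{t-1}-P_t\le2\eta_k$. So a tie for the good has probability at most $2n\eta_k$, and otherwise the winner has the highest signal. Prices are bounded, so expected revenue converges to $\int b_\chi\,dF^n$. ∎

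### Proof of Proposition 4

Write $\chi=\chi_k$. The distribution $\omega_t/W_t$ is within $1-\chi$ of $\mu_{t-1}$ in total variation.

**Part 1.** It suffices to consider types $x_k\to x>0$ that bid $p_t$, where $t$ depends on $k$, and to show that $p_t\to w(x)$.

**Step 1.** We show that beliefs become correct. Fix $\xi>0$ and let $C=\{\bar y\ge x_k+\xi\}$. If $C$ is nonempty, let $x'$ be the lowest type that is at least $x_k+\xi$. Put $N=\lfloor\kappa\xi/(2\Delta_k)\rfloor$.

We have $a_t(x')=0$ and $M_t(x')\ge\kappa\xi$. By Lemma 3, $M_s(x')\ge\kappa\xi/2$ for all stages $s$ with $t-N\le s\le t$. In particular $t-N\ge2$, since $M_1<0$.

Suppose $\mu_{t-1}(C)>4\Delta_k/(\kappa\xi)$. We claim that for $s=t,t-1,\dots,t-N$,

$$a_s(x')=0\qquad\text{and}\qquad\mu_{t-1}(C)=\chi^{t-s}\mu_{s-1}(C).$$

This holds at $s=t$. If it holds at some $s>t-N$, then $1-q_s\ge\mu_{s-1}(C)\ge\mu_{t-1}(C)$, so (5) fails for $x'$ at stage $s$. Thus $U(x',s-1)>U(x',s)$, and $U(x',s)$ is at least the payoff from every later stage. Hence $a_{s-1}(x')=0$. By Lemma 2, $r_{s-1}=0$ on $C$, and (1) gives $\mu_{s-1}(C)=\chi\mu_{s-2}(C)$. This proves the claim.

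We conclude that $\mu_{t-1}(C)\le\max\{4\Delta_k/(\kappa\xi),\chi^N\}$, which tends to zero because $(1-\chi)/\Delta_k\to\infty$. By (4) and (6),

$$\mu_{t-1}\{x_k\le\bar y<x_k+\xi\}\le\frac{G(x+\xi)-G(x)}{G(x)}+o(1).$$

As $\xi$ is arbitrary, $\mu_{t-1}\{\bar y<x_k\}\to1$. On that set $\mu_{t-1}=\Lambda_{t-1}\pi$. Therefore, for any types $x'_k\to x'$,

$$\Lambda_{t-1}\to1/G(x),\qquad A_t(x'_k)\to E[v(x',Y)\mid\bar Y\le x].\tag{9}$$

Since $M_t(x_k)\ge0$, this gives $\limsup p_t\le w(x)$.

**Step 2.** Suppose $p_t\le w(x)-2\gamma$ along a subsequence, for some $\gamma>0$. Choose $x'\in(0,x)$ with $E[v(x',Y)\mid\bar Y\le x]\ge w(x)-\gamma$. Let types $x'_k\to x'$ bid $p_{t'}$, so that $t'\ge t$ for large $k$. By (9) and optimality,

$$Q_{t'-1}\max v\ge U(x'_k,t')\ge U(x'_k,t)\ge\frac{Q_{t-1}}n(\gamma-o(1)).$$

So $\prod_{s=t}^{t'-1}q_s\ge\rho$ for some fixed $\rho>0$ and all large $k$. Each of these $q_s$ is then at least $\rho$, and $\sum_s(1-q_s)\le\log(1/\rho)$. Hence

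$$1\le\frac{\Lambda_{t'-1}}{\Lambda_{t-1}}=\prod_{s=t}^{t'-1}\Big[1+(1-\chi)\frac{1-q_s}{q_s}\Big]\le\exp\Big(\frac{(1-\chi)\log(1/\rho)}{\rho}\Big)\to1.$$

But (9), applied to both sequences of types, says that this ratio tends to $G(x)/G(x')>1$. This contradiction proves part 1.

**Part 2.** By (1), each stage moves beliefs by at most $1-\chi$ in total variation. So $\mu_{t-1}$ and $\omega_t/W_t$ are both within $(1-\chi)T_k$ of $\pi$, and $A_t(x)=E[v(x,Y)]+o(1)$ uniformly.

If $x\le1-\varepsilon$ bids $p_t$, Lemma 2 gives $1-q_t\ge\mu_{t-1}\{\bar y>x\}\ge1-G(1-\varepsilon)-o(1)$. By (5), $M_t(x)\to0$ uniformly. ∎

### B.2 Waiting for a Volunteer

### Proof of Proposition 5

Write $T=T_k$ and let stage $T+1$ stand for never volunteering. The perceived payoff from planning to volunteer at stage $t$ is

$$U(x,t)=J_t+(1-x)D_t,\qquad J_t=\sum_{s<t}\delta^{s-1}(Q_{s-1}-Q_s),$$

where $D_t=\delta^{t-1}Q_{t-1}$ for $t\le T$ and $D_{T+1}=0$.

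**Step 1.** We show that play is gradual. Let $t<T$ and $Q_{t-1}>0$. If no type volunteers at $t$, then $q_t=1$. If type $x$ does so with positive probability, comparison with stage $t+1$ gives $1-x\ge1-q_t+\delta q_t(1-x)$. In either case,

$$q_t>0\qquad\text{and}\qquad1-q_t\le\Delta_k/\underline x.$$

Thus $Q_{T-1}>0$ and $D_t$ is strictly decreasing. As in Lemma 2, whenever a type volunteers with positive probability, all lower costs volunteer for sure.

Let $c_t$ be the highest cost with $a_s(x)<1$ for some $s\le t$, or $-\infty$ if there is none. Then $B_t=\{\min_jy_j>c_t\}$. When $B_t\ne B_{t-1}$, we have $r_t=0$ on $\{\min_jy_j<c_t\}$. So (4) gives $L_{t-1}-L_t\le\alpha_k+1-q_t$. The history through stage $T-1$ is therefore $(\alpha_k+\Delta_k/\underline x)$-gradual.

Put $H=S^\beta$. Suppose type $x$ follows plan $t$ with positive probability. If $t<T$, then $c_{t-1}\le x\le c_t$. If $t\ge T$, then $c_{T-1}\le x$. Proposition 2 gives, uniformly,

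$$Q_{t-1}=H(x)+o(1)\ \text{ if }t<T,\qquad Q_{T-1}\ge H(x)-o(1)\ \text{ if }t\ge T.\tag{10}$$

**Step 2.** Select any such plan $t_k(x)$ for each type. Extend the selection to $[\underline x,\bar x]$ by rounding to the nearest type. The functions $e_k(x)=\delta^{t_k(x)-1}$ are nonincreasing. By Helly's theorem, any subsequence has a further subsequence converging pointwise to some $e$.

Since $\delta^{T-1}\to0$, (10) gives $D_{t_k(x)}\to e(x)H(x)$ and $J_{t_k(\underline x)}\to0$. For $x<x'$, it also gives

$$e(x')[H(x)-H(x')]-o(1)\le J_{t_k(x')}-J_{t_k(x)}\le e(x)[H(x)-H(x')]+o(1).$$

When $t_k(x')\ge T$, the lower bound is trivial and the upper bound uses the second part of (10). Summing over finer and finer partitions shows that $J_{t_k(x)}\to-\int_{\underline x}^xe\,dH$. Equilibrium perceived payoffs therefore converge to

$$V(x)=(1-x)e(x)H(x)-\int_{\underline x}^xe\,dH.$$

In particular $V(\underline x)\le1-\underline x$. Equality holds because volunteering at once is always possible.

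**Step 3.** Between adjacent types $x<x'$, the equilibrium payoff falls by an amount between $(x'-x)D_{t_k(x')}$ and $(x'-x)D_{t_k(x)}$. Hence $V(x)=V(\underline x)-\int_{\underline x}^xeH\,ds$. Combining the two expressions for $V$,

$$(1-x)e(x)H(x)=1-\underline x-\int_{\underline x}^xeH\,ds+\int_{\underline x}^xe\,dH.\tag{11}$$

On any interval $[\underline x,x']$ with $x'<\bar x$, the function $(1-x)H(x)$ is bounded away from zero. Since $H$ is continuous, Gronwall's inequality for the measure $ds+|dH|$ shows that (11) has at most one bounded solution there. The function $e=\exp(-\beta\ell)$ satisfies $e(\underline x)=1$ and $(1-x)H\,de=xe\,dH$, so it solves (11).

Every subsequential limit is thus the same, and $(t_k(x)-1)\Delta_k\to\beta\ell(x)$ for $x<\bar x$. The functions are monotone and the limit is continuous, so convergence is uniform on compact subsets of $[\underline x,\bar x)$. Applying this to the earliest and the latest selections covers all volunteering times. ∎
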